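# Two Classifiers Suffice: Black-Box Active Learning for Entity Matching at Typical Cost Ratios

Claude

*Autonomous unpublished manuscript*

An entity matcher trades precision against recall through a multiplier λ that weighs false positives against false negatives. Bellare et al. [2013] search over λ using a black-box for 0-1 loss, but their label bound is sublinear only under distributional assumptions. Without such assumptions, coming within ε of the best classifier in a class of VC dimension d can take about d/ε² labels.

Our main result is a reduction that needs only Õ(d/ε) labels, for arbitrary data, at all but a small constant fraction of the multipliers. It makes polynomially many calls to an exact minimizer of weighted 0-1 loss, and it returns the AND or the OR of two classifiers from the class. At the remaining multipliers it may report failure, but with high probability it does not return a bad classifier. For linear classifiers the label bound is optimal up to logarithms, and returning a single classifier takes Ω(1/ε²) labels even at a random multiplier. The reduction extends to multiclass decisions. For monotone classifiers it runs in polynomial time and its output is monotone.

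Additional Key Words and Phrases: entity matching, active learning, cost-sensitive classification, black-box reductions

## 1. INTRODUCTION

Entity matching asks which pairs of records describe the same object. A matcher is usually a classifier trained on labeled pairs. Labels come from people, so active learning is used to decide which pairs to label. Since non-duplicates dominate, the two kinds of error must be weighed differently.

Arasu et al. [2010] maximize recall under a precision constraint, with an algorithm whose running time is exponential in the number of features. Bellare et al. [2013] replace the constraint by a Lagrange multiplier, solve each weighted problem with a black-box, and search over the multiplier. This is efficient given the black-box. However, their label complexity is sublinear only if the best classifier has vanishing error and the disagreement coefficient is small.

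At a fixed multiplier, some such assumption is necessary. If the best error is β, then Ω(dβ²/ε²) labels can be required [Kääriäinen 2006; Beygelzimer et al. 2009], and Hanneke [2025] recently matched this bound in its leading term. When β is a constant, the best possible worst-case guarantee is therefore no better than that of random sampling.

In this paper, we show that a black-box algorithm can avoid this lower bound at most multipliers. The reason is that one data set cannot be hard at many multipliers at once. Raising λ should only shrink the set of declared matches. If the solutions at two multipliers violate this, the pairs on which they do so have a single match rate. That rate cannot be close to both multipliers, so one of the two solutions is improved by taking its AND or OR with the other. If the solutions are instead nested, then the pairs that are uncertain at λ lie in a thin band between the solutions on either side, and a thin band is cheap to sample. Our algorithm tries a few random neighbors of λ, and we prove that at most multipliers one of these two cases applies.

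**Contributions and Outline:**

- Our main result (Theorem 3.4) holds for any class, any labels, and any interval of multipliers of length σ. Outside a fraction φ of that interval, it finds a classifier within ε of the best using Õ(d/(σφ²ε)) labels. It accesses the class only through an exact black-box, and its output combines just two classifiers.
- We derive a convex hull search without noise assumptions, a polynomial-time algorithm for monotone classifiers, a multiclass version, and a guarantee on unseen pairs (Sec. 3.4).
- For linear classifiers and a random multiplier, we show that Ω(d/ε) labels are necessary. Returning a single classifier takes Ω(1/ε²) labels, and random sampling takes Ω(1/ε^{3/2}) (Theorem 5.1).

Sec. 2 gives background and Sec. 3 the algorithms. We discuss related work in Sec. 4, prove lower bounds in Sec. 5, and conclude in Sec. 6.

## 2. BACKGROUND

### 2.1. Notation

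Let X be a known pool of n candidate pairs. Each x ∈ X has a hidden label y(x) ∈ [0,1], which a query reveals. In entity matching y(x) is 1 for duplicates and 0 otherwise; real labels are used only in Corollary 3.7. We assume nothing about y. For g: X → ℝ, write μ(g) for the average of g over X. We identify sets with their indicators.

Let H be a set of classifiers X → {0,1}, and let d ≥ 1 satisfy |H| ≤ (n+1)^d. By Sauer's lemma d may be the VC dimension, and for linear classifiers it may be the number of features. A *mixture* is a probability distribution q on H. We also write q(x) for the probability that a draw from q labels x as 1.

For λ ∈ [0,1] and f: X → [0,1], define the *gain*

$$G_\lambda(f)=\mu\big((y-\lambda)f\big),\qquad V(\lambda)=\max_{h\in H}G_\lambda(h).$$

With fn and fp counting false negatives and false positives,

$$\frac{(1-\lambda)\,fn(f)+\lambda\, fp(f)}{n}=(1-\lambda)\mu(y)-G_\lambda(f).$$

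So maximizing gain is the 01-LOSSWEIGHTED problem of Bellare et al. [2013].

**Problem.** We call f *ε-optimal at λ* if G_λ(f) ≥ V(λ) − ε. The classifier f need not belong to H.

PROBLEM 1. *Given λ and ε, find an ε-optimal classifier at λ using few labels.*

**Black-box.** Given weights w: X → ℝ, the black-box returns h ∈ H maximizing μ(wh). Equivalently, it minimizes 0-1 loss when x is given the label **1**(w(x) > 0) and the importance |w(x)|. A call uses no true labels.

The notation Õ hides factors polylogarithmic in n and in the reciprocals of the accuracy and confidence parameters.

### 2.2. Active Learning

Earlier guarantees concern λ = 1/2. Let β be the error of the best classifier and θ the disagreement coefficient.

IWAL [Beygelzimer et al. 2010], which Bellare et al. use, relies on a loss minimizer. It matches the accuracy of training on n labels with about θβn + θ√(n log n) queries, suppressing the dependence on the class. The algorithm of Hanneke [2025] uses Õ(dβ²/ε² + d/ε) labels, with a smaller second term for classes of small star number.

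At typical multipliers, our bound has no term dβ²/ε². This is an improvement whenever β² is much larger than ε. At the accuracy ε = √(d/n) of training on n labels, it gives Õ(√(dn)) queries, with no θ and no linear term.

## 3. OUR LEARNING ALGORITHMS

We use two subroutines. EXPLORE returns a mixture whose shortfall in gain is bounded by a measure of its own uncertainty. COMBINE tries to make up that shortfall using the mixture found at another multiplier.

Throughout, M ≥ 4 is a power of two, ξ = 1/M, L = 1 + log₂M, and δ₀ is a failure probability. They are set in Sec. 3.3.

### 3.1. The EXPLORE Algorithm

Fix λ, write G = G_λ, and let gap(f) = V(λ) − G(f). For a mixture q and h ∈ H, define

$$u_q=\sqrt{q(1-q)+\xi},\qquad R(q)=\sqrt\xi\,\mu(u_q),\qquad D_q(h)=\sqrt\xi\,\mu\!\left(\frac{|h-q|}{u_q}\right).$$

Note that ξ ≤ R(q) ≤ √ξ. The algorithm keeps a linear estimate Ĝ of G, and looks for a mixture satisfying

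$$\hat G(h)-\hat G(q)+D_q(h)\le 3R(q)\quad\text{for all }h\in H. \tag{1}$$

Condition (1) says that every classifier that looks good can be compared accurately with q by sampling in proportion to u_q.

**ALGORITHM 1: EXPLORE(λ)**

Set r = 1, Ĝ = 0 and m = ⌈120 ξ⁻¹ ln(2L(n+1)^d/δ₀)⌉. Repeat:

1. Find a mixture q satisfying (1).
2. If R(q) > r, return q, the number ρ = 7R(q), and the function U(h) = (4/3)(Ĝ(q) − Ĝ(h)) + ρ.
3. Query m independent pairs x₁,…,x_m, each drawn with probability proportional to u_q. Halve r, and replace Ĝ by

$$\hat G(f)=\frac{\mu(u_q)}{m}\sum_{t=1}^m\frac{(y(x_t)-\lambda)f(x_t)}{u_q(x_t)}.$$

The mean of U under q is ρ. We call the output *valid* if gap(h) ≤ U(h) for all h ∈ H. A valid output has U ≥ 0 and gap(q) ≤ ρ. In every case,

$$\rho\le 7\sqrt\xi,\qquad \rho\le 7\sqrt\xi\,\mu\big(\sqrt{q(1-q)}\big)+7\xi. \tag{2}$$

THEOREM 3.1. *EXPLORE uses Õ(d/ξ) labels and O(Lξ^{−7/2}) black-box calls. Its output is valid with probability at least 1 − δ₀.*

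PROOF. Since R(q) ≥ ξ, step 3 runs at most L times. This gives the label bound.

*Step 1 is efficient.* We apply Frank–Wolfe steps to Ψ(q) = Ĝ(q) + 2R(q), starting from any classifier in H. For binary h we have (1−2q)(h−q) = |h−q| − 2q(1−q). Also q(1−q)/u_q ≤ u_q. So the derivative of Ψ at q in the direction h − q is

$$\hat G(h-q)+\sqrt\xi\,\mu\!\left(\frac{(1-2q)(h-q)}{u_q}\right)\ \ge\ \hat G(h-q)+D_q(h)-2R(q).$$

The left side is affine in h, so one black-box call maximizes it. If the maximum is at most ξ, then (1) holds, because ξ ≤ R(q).

Otherwise we move to q + ξ²(h − q), where h is the maximizer. The second derivative of s ↦ √(s(1−s)+ξ) on [0,1] has magnitude at most (1+4ξ)/(4ξ^{3/2}) ≤ 1/(2ξ^{3/2}). Hence that of Ψ along the segment has magnitude at most 1/ξ, and the move raises Ψ by at least ξ³/2. Since |Ψ| ≤ ξ^{−1/2} + 1, there are O(ξ^{−7/2}) moves.

*The estimate stays accurate.* We show that at the start of each round there is a constant c with

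$$|\hat G(h)-G(h)-c|\le r+\tfrac14\,\mathrm{gap}(h)\quad\text{for all }h\in H. \tag{3}$$

By averaging, (3) then holds for mixtures as well. Initially it holds with c = −V(λ), as every gap is at most 1.

Suppose (3) holds and the round reaches step 3, so that R := R(q) ≤ r. Applying (3) to h and to q gives Ĝ(h) − Ĝ(q) ≥ −(5/4)gap(h) − 2r. With (1), this yields

$$R+D_q(h)\le 6r+\tfrac54\,\mathrm{gap}(h). \tag{4}$$

The new value of Ĝ(h−q) is an average of m independent terms. Each has mean G(h−q), magnitude at most R/ξ, and second moment at most R·D_q(h)/ξ. By Bernstein's inequality and a union bound, with probability at least 1 − δ₀/L its error is at most

$$\sqrt{R\,D_q(h)/60}+R/90\ \le\ \big(R+D_q(h)\big)/12$$

for every h. By (4), this is at most r/2 + gap(h)/4. So (3) holds in the next round, with c = Ĝ(q) − G(q) for the new Ĝ.

*The output is valid.* Let h\* maximize G over H. At termination r < R. By (3) and then (1),

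$$\tfrac34\,\mathrm{gap}(h)\le \hat G(h^*)-\hat G(h)+2r\le \hat G(q)-\hat G(h)+5R.$$

Hence gap(h) ≤ U(h). □

### 3.2. The COMBINE Algorithm

Let (q, ρ, U) be the output of EXPLORE at λ, and let q′ be the mixture found at some λ′ ≠ λ. For classifiers h and h′, we define a combination, the set z_{hh′} on which it differs from h, and the resulting change in gain Γ_{hh′}:

| | combination | z_{hh′} | Γ_{hh′} |
|---|---|---|---|
| λ′ > λ | h OR h′ | (1−h)h′ | G_λ(z_{hh′}) |
| λ′ < λ | h AND h′ | h(1−h′) | −G_λ(z_{hh′}) |

Let z and Γ be the means of z_{hh′} and Γ_{hh′} when h ∼ q and h′ ∼ q′ are independent. We say that λ′ *helps* λ if

$$\Gamma\ge\rho+\sqrt\xi\,\mu(z). \tag{5}$$

In that case a random combination beats V(λ) on average. COMBINE looks for a single combination that reaches V(λ). For nonempty z_{hh′}, put

$$Z(h,h')=\frac{\Gamma_{hh'}-U(h)}{\mu(z_{hh'})}.$$

The only unknown in Z is the average label in z_{hh′}. By Hoeffding's inequality, Õ(γ⁻²) random labels from that set estimate Z to within γ/2.

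**ALGORITHM 2: COMBINE**

If μ(z) = 0, return nothing. Otherwise, for γ = 1, 1/2, 1/4, …, ending with the first value that is at most √ξ/2:

1. Draw ⌈4γL ln(2/δ₀)/√ξ⌉ independent pairs (h,h′). Each is drawn from q × q′ reweighted in proportion to μ(z_{hh′}).
2. For each, estimate Z(h,h′) to within γ/2. If the estimate is at least γ/2, return the combination of h and h′.

The sample sizes in step 2 are chosen so that all estimates are accurate with probability at least 1 − δ₀/2.

THEOREM 3.2. *COMBINE uses Õ(1/ξ) labels. If (q, ρ, U) is valid, then with probability at least 1 − δ₀ both of the following hold: any returned f has G_λ(f) ≥ V(λ), and if λ′ helps λ then some f is returned.*

PROOF. There are at most L values of γ, all above √ξ/4. Each costs Õ(1/(γ√ξ)) labels, which gives the bound.

Suppose all estimates are accurate. A returned f has Z ≥ 0, so G_λ(f) = G_λ(h) + Γ_{hh′} ≥ G_λ(h) + U(h) ≥ V(λ).

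Now assume (5). Since ρ > 0, we have μ(z) > 0. Pairs with empty z_{hh′} have Γ_{hh′} − U(h) ≤ 0. So under the distribution of step 1, E[Z] ≥ (Γ − ρ)/μ(z) ≥ √ξ. Since Z ≤ 1, we have pointwise

$$Z\le \sqrt\xi/2+\sum_\gamma 2\gamma\,\mathbf 1(Z\ge\gamma).$$

Thus Pr[Z ≥ γ] ≥ √ξ/(4γL) for some γ. With probability at least 1 − δ₀/2, step 1 draws such a pair at that γ, and step 2 accepts it. □

### 3.3. Overall Approach

We work on the grid λ_i = i/M, for i = 0,…,M, and refer to multipliers by their indices. The inputs are λ ∈ [0,1], numbers ε, σ, φ ∈ (0,1], and δ ∈ (0,1/2].

Let C = 10⁸; we have not optimized constants. Take M to be the smallest power of two with M ≥ 100CL²/(φσε), and set

$$p=\frac{\varphi}{100\,CL^2},\qquad k=\lceil 9/p\rceil .$$

**ALGORITHM 3: TWOCLASSIFIERS(λ)**

Let λ_i be the grid point nearest λ. Run ⌈log₂(1/δ)⌉ independent trials of the following, and report failure if none returns.

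1. Run EXPLORE(λ_i) to get (q_i, ρ_i, U_i). If ρ_i ≤ ε/2, return a classifier in the support of q_i that minimizes U_i.
2. For each s = 0,…,L−1, draw k indices j uniformly from the integers in [i − 2^s, i + 2^s].
3. For each drawn j ≠ i with 0 ≤ j ≤ M, run EXPLORE(λ_j), unless this trial has already done so. Then run COMBINE at λ_i with q′ = q_j. If it returns a classifier, return that classifier.

We set δ₀ to δ/8 divided by the sum of M + 1 and the maximum number of subroutine calls.

**On Hard Multipliers:** A trial has a good chance of success if ρ_i is small, or if i has many helpers at some distance. We now show that few indices have neither property. The statement is deterministic: we imagine that EXPLORE has been run at every grid point.

Call i *isolated* if, for every integer s ≥ 0, at most p2^s indices within distance 2^s of i help i.

THEOREM 3.3 (FEW HARD MULTIPLIERS). *Suppose the outputs at all grid points are valid. Let ρ > 0, and let B be a set of isolated indices, lying among T consecutive indices, such that ρ/2 < ρ_i ≤ ρ for all i ∈ B. Then*

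$$|B|\le C\max\{pLT,\ L^2\xi M/\rho\}.$$

PROOF. We begin with two facts about indices i < j in B.

Put z = (1−q_i)q_j. The value of Γ in (5) is G_{λ_i}(z) for i and −G_{λ_j}(z) for j. These add up to (λ_j − λ_i)μ(z). So if neither index helps the other, then (λ_j − λ_i − 2√ξ)μ(z) ≤ 2ρ. If also λ_j − λ_i ≥ 4√ξ, this gives

$$\mu\big((1-q_i)q_j\big)\le \frac{4\rho}{\lambda_j-\lambda_i}. \tag{6}$$

Second, validity gives G_{λ_i}(q_i) ≥ G_{λ_i}(q_j) − ρ and G_{λ_j}(q_j) ≥ G_{λ_j}(q_i) − ρ. Adding these shows that, for all i < j in B,

$$\mu(q_j)-\mu(q_i)\le\frac{2\rho}{\lambda_j-\lambda_i}. \tag{7}$$

Now let N = |B| and b = N/M ≤ 2. Suppose for contradiction that

$$N>CpLT\qquad\text{and}\qquad \rho b>CL^2\xi. \tag{8}$$

By (2), ρ < 14√ξ, so (8) implies b ≥ 256ρ. Hence 4√ξ ≤ √(ρb) ≤ b/16.

List B as i₁ < … < i_N, and call a the *rank* of i_a. A *scale* is a power of two t with M√(ρb) ≤ t ≤ N/8. The smallest scale t₀ exists and satisfies 4 ≤ t₀ < 2M√(ρb). The largest scale exceeds N/16, and there are at most L scales.

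*Step 1: choosing neighbors.* Fix a scale t. For each rank a, let w_a = i_{min(a+2t,N)} − i_{max(a−2t,1)}. The helpers of i_a in B whose ranks differ from a by less than 2t lie within distance w_a of i_a. By isolation there are at most 2pw_a of them.

Each difference i_{c+1} − i_c contributes to at most 4t of the w_a, so Σ_a w_a ≤ 4tT. Thus there are at most 8ptT ordered pairs in B, at rank distance less than 2t, in which one index helps the other. So there is an offset t′ ∈ {t,…,2t−1} with at most 8pT such pairs at rank distance exactly t′. Fix one such offset for each scale.

Let A be the set of ranks in (N/4, 3N/4]. For a ∈ A, both a − t′ and a + t′ are ranks. Remove a from A if, at some scale, i_a helps or is helped by i_{a−t′} or i_{a+t′}. This removes at most 16pLT ≤ N/8 ranks. Since |A| ≥ 3N/8, the remaining set A′ has at least N/4 ranks.

*Step 2: the uncertain pairs lie in thin bands.* Fix a scale t and put ℓ = t/M, so that ℓ ≥ √(ρb) ≥ 4√ξ. For a ∈ A, write q, q⁻ and q⁺ for the mixtures at ranks a, a − t′ and a + t′. Define

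$$e_t=(1-q^-)q+(1-q)q^+,\qquad S_t=\{x:\ q^-(x)\ge\tfrac12\ge q^+(x)\}.$$

Both depend on a. For a ∈ A′, (6) gives

$$\mu(e_t)\le 8\rho/\ell. \tag{9}$$

Outside S_t, either 1 − q⁻ > 1/2 or q⁺ > 1/2. Therefore

$$q(1-q)\le 2e_t\quad\text{outside }S_t. \tag{10}$$

Since (1−q⁻)q⁺ ≤ e_t, we also have

$$\mu(S_t)\le4\mu\big(q^-(1-q^+)\big)\le4\big(\mu(q^-)-\mu(q^+)+\mu(e_t)\big).$$

By (7), the quantity μ(q⁻) − μ(q⁺) + ρ/ℓ is nonnegative for every a ∈ A. Its sum over A telescopes and is at most 2t′ + Nρ/ℓ. So its average over A′ is at most 16ℓ/b + 4ρ/ℓ. Using (9) and ρ/ℓ ≤ ℓ/b, we obtain

$$\operatorname*{avg}_{a\in A'}\ \mu(S_t)\le 64\ell/b+48\rho/\ell\le112\,\ell/b. \tag{11}$$

If t is the largest scale, define S_{2t} = X. Then (11) also holds for 2t, since 2ℓ/b > 1/8.

*Step 3: summing over scales.* If x ∉ S_{t₀}, take the largest scale t with x ∉ S_t. Then x ∈ S_{2t}, and (10) applies at x. Hence, pointwise,

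$$\sqrt{q(1-q)}\le \mathbf 1_{S_{t_0}}+\sum_t\mathbf 1_{S_{2t}}\sqrt{2e_t}.$$

Average over x ∈ X and a ∈ A′. By (11), the first term contributes at most 224√(ρ/b). By Cauchy–Schwarz, (9) and (11), each term of the sum contributes at most

$$\sqrt{(224\,\ell/b)(16\rho/\ell)}\le 60\sqrt{\rho/b}.$$

So the average of μ(√(q(1−q))) over A′ is at most 284L√(ρ/b). Now (2) and (8) give

$$\frac\rho2<7\cdot284\,L\sqrt{\xi\rho/b}+7\xi\le\frac{1988}{\sqrt C}\,\rho+\frac{14}{C}\,\rho<\frac\rho2,$$

a contradiction. □

**Complexity:** We can now state the main result.

THEOREM 3.4 (OVERALL GUARANTEE). *For every pool, class H and labeling y, TWOCLASSIFIERS has the following properties.*

1. *It uses Õ(d/(σφ²ε)) labels. The number of black-box calls is polynomial in 1/(σφε) and log(1/δ). The remaining work is polynomial in these, n and d.*
2. *Any output is the AND or the OR of two, possibly equal, classifiers in H.*
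3. *For every λ, the probability that it returns a classifier that is not ε-optimal at λ is at most δ.*
4. *In every interval I ⊆ [0,1] of length σ, the multipliers at which it reports failure with probability more than δ have measure at most φσ.*

PROOF. The algorithm makes Õ(1/φ) subroutine calls, and 1/ξ = Õ(1/(φσε)). Parts 1 and 2 follow from Theorems 3.1 and 3.2.

For part 3, with probability at least 1 − δ no subroutine call errs. A classifier returned in step 1 then has gap at most ρ_i ≤ ε/2 at λ_i, and one returned in step 3 has gap at most 0. Moving from λ_i to λ changes the difference between two gains by at most |λ − λ_i| ≤ ε/2.

For part 4, consider one trial. Draw the outputs of EXPLORE at all grid points in advance; the trial reads only a few of them. They are all valid with probability at least 7/8.

The multipliers in I round to T ≤ 3σM consecutive indices. Call such an index *stuck* if all outputs are valid, it is isolated, and ρ_i > ε/2. Apply Theorem 3.3 with ρ = ε, 2ε, 4ε, and so on. By (2), at most 2L of these values give a nonempty set. So the number of stuck indices is always at most

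$$2CpL^2T+2CL^2\xi M/\varepsilon\le 0.08\,\varphi\sigma M.$$

It follows that at most φσM indices are stuck with probability more than 1/8. The multipliers that round to them have measure at most φσ.

Let i be any other index. With probability at least 3/4, all outputs are valid and i is not stuck. In that case either step 1 returns, or i has more than p2^s helpers within distance 2^s for some s. We may take s ≤ L − 1, since all indices are within distance M of i. Each of the k draws at that s finds a helper with probability at least p/3. So one of them does with probability at least 1 − e⁻³, and COMBINE then returns with probability at least 7/8.

A trial therefore returns with probability at least 1/2, and all trials fail with probability at most δ. □

After a reported failure, we may run EXPLORE with ξ ≤ (ε/14)². By (2), this gives an ε-optimal classifier, with high probability, from Õ(d/ε²) labels.

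### 3.4. Applications

**Precision Constraints:** We first revisit the convex hull search of Bellare et al. [2013]. Here labels are binary, and the classifier that declares no matches has precision 1 by convention.

COROLLARY 3.5. *Let τ, γ ∈ (0,1), and let 1/σ be an integer. With Õ(d/(σε) + 1/γ²) labels and polynomially many black-box calls, we can do one of the following with probability at least 1 − δ. Either we certify that declaring all pairs matches has precision at least τ, or we find multipliers λ′ ≤ λ ≤ λ′ + 2σ and classifiers f and f′ such that:*

- *f is ε-optimal at λ and has precision at least τ;*
- *f′ is ε-optimal at λ′ and has precision less than τ + γ.*

PROOF. Split [0,1] into intervals of length σ. To probe an interval, draw λ uniformly from it and run TWOCLASSIFIERS with φ = 1/4. Repeat until it returns, which takes logarithmically many attempts with high probability. Then estimate the precision of the output to within γ/2, by sampling its declared matches. The probe *passes* if the estimate is at least τ + γ/2 or no matches are declared.

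Add two end positions. At λ = 0 place the all-match classifier, and at λ = 1 the no-match classifier. Each is optimal at its multiplier, and the second passes. If the first passes too, we are done. Otherwise binary search finds adjacent positions of which the left fails and the right passes; this needs no monotonicity. A union bound over the probes completes the proof. □

In particular, no mixture of classifiers in H has both fp and fn smaller than those of f by more than εn. So f is feasible, nearly Pareto-optimal, and next to the constraint in terms of the multiplier. We do not claim that its recall is close to the optimum at the prescribed τ.

**Monotone Classifiers:** A classifier is *monotone* if increasing the similarity features of a pair never turns a match into a non-match. The *width* w of the pool is the largest number of pairs none of which dominates another.

COROLLARY 3.6. *For the class of all monotone classifiers, Theorem 3.4 holds with d = w. The output is monotone, and the algorithm needs no black-box: it uses polynomially many arithmetic operations, for any number of features.*

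PROOF. By Dilworth's theorem the pool splits into w chains, so |H| ≤ (n+1)^w. The class is closed under AND and OR. The black-box problem is maximum-weight closure, which one minimum cut solves [Picard 1976]. □

**More Than Two Decisions:** A matcher may have further options, such as sending a pair for clerical review. Let H consist of at most (n+1)^d maps X → {0,…,K−1}, with K ≥ 2. A query at x reveals arbitrary losses c(x,a) ∈ [0,1] for all decisions a. For a price ν ∈ [−1,1], the objective is to minimize the average of c(x,h(x)) + νh(x).

COROLLARY 3.7. *Given a black-box for cost-sensitive classification over H, Theorem 3.4 holds for this objective, with λ = (1+ν)/2 and Õ(Kd/(σφ²ε)) queries. The black-box calls and running time are also polynomial in K. The output is the pointwise maximum or minimum of two members of H.*

PROOF. Use the pool X × {1,…,K−1}, and encode h as **1**(h(x) ≥ a). Give (x,a) the label (1 + c(x,a−1) − c(x,a))/2. The sum over a telescopes, so the gain of h is a constant minus its objective divided by 2(K−1). A linear function of the encoding is a cost-sensitive objective. OR and AND of encodings are the encodings of the maximum and minimum. Apply Theorem 3.4 with accuracy ε/(2(K−1)). □

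Thus one random scalar suffices for any number of decisions.

**Unseen Pairs:** Because the output is so simple, the guarantee extends beyond the pool.

COROLLARY 3.8. *Let H have VC dimension d, and let pairs with binary labels come from any distribution. Draw a pool of size n = Θ((d + log(1/δ))/ε²), with a large enough constant, and draw λ uniformly from an interval of length σ. With probability at least 1 − φ − 3δ, TWOCLASSIFIERS returns a classifier whose expected weighted loss is within 2ε of the best in H.*

PROOF. The ANDs and ORs of two members of H form a class of VC dimension O(d) that contains H. By uniform convergence, with probability at least 1 − δ, all their false positive and false negative frequencies in the pool are within ε/2 of their expectations. Apply Theorem 3.4 to the pool. □

## 4. RELATED WORK

Earlier work falls into three groups.

**Active learning for entity matching.** Our problem and the search over multipliers come from Bellare et al. [2013], who build on Arasu et al. [2010]. Jain and Jamieson [2019] give instance-dependent bounds for maximizing true positives under a precision constraint, and leave computational efficiency open. For monotone classifiers at equal costs, Tao and Wang [2021] obtain error within a factor 1 + ε of the optimum from Õ(w/ε²) labels. Their guarantee is multiplicative, while Corollary 3.6 is additive and holds at typical multipliers.

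**Active learning for general classification.** Beygelzimer et al. [2010] and Huang et al. [2015] use a loss minimizer as a black-box, with bounds that involve the disagreement coefficient. Hanneke [2025] removes that coefficient from the leading term. EXPLORE follows the pattern of alternating estimation with experimental design used by Katz-Samuels et al. [2021]. Bousquet and Zhivotovskiy [2021] and Puchkin and Zhivotovskiy [2021] obtain fast rates without noise assumptions, by letting the learner abstain at a discount. Our classifiers never abstain, and COMBINE plays the role of that discount.

**Combining classifiers.** Rewarding a mixture for its internal disagreement is the idea of Q-aggregation [Lecué and Rigollet 2014]. Flach and Wu [2005] repair concavities of ROC curves by combining classifiers. Gibbs and Tibshirani [2025] merge classifiers trained for different costs by resolving their disagreements, and obtain the passive rate Õ(√(d/n)) at all costs. Our use of the set on which two solutions conflict is close to theirs. Theorem 3.3 adds the converse: few conflicts force a low label cost. The schedule in COMBINE is Levin's work investment strategy [Goldreich 2017], and the encoding in Corollary 3.7 is standard in ordinal classification [Frank and Hall 2001].

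## 5. LOWER BOUNDS

Some exceptional multipliers are unavoidable, by the bound at λ = 1/2 quoted in Sec. 1. We now consider a random multiplier. Say that an algorithm *succeeds* if, on every pool and labeling, given λ uniform in [1/4, 3/4], it returns an ε-optimal classifier with probability at least 9/10. TWOCLASSIFIERS succeeds with Õ(d/ε) labels, taking σ = 1/2 and φ = δ = 1/30. The constructions below adapt standard ones.

THEOREM 5.1. *Let H be the linear classifiers **1**(w·x ≥ 0), and let ε be sufficiently small. In the worst case, a successful algorithm needs:*

1. *Ω(d/ε) labels when there are 2d + 1 features, even if some linear classifier is perfect;*
2. *Ω(1/ε²) labels when there are two features, if it must return a single linear classifier;*
3. *Ω(1/ε^{3/2}) labels when there are two features, if it only receives labels of uniformly random pairs.*

PROOF. Let Q be the number of labels.

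(1) Take n = ⌊d/(16ε)⌋ pairs with features (1, t, …, t^{2d}), for t = 1,…,n. Make a uniformly random d-subset the duplicates. The polynomial −∏(t − t_i)², over the duplicates t_i, gives a perfect classifier.

An ε-optimal output makes at most 4εn ≤ d/4 errors. So it declares at most 5d/4 matches, of which at least 3d/4 are duplicates. By querying its declared matches, we find at least d/2 duplicates in expectation with Q + 5d/4 queries. But any Q′ adaptive queries find at most Q′d/n duplicates in expectation. Hence Q ≥ n/2 − 5d/4.

(2) Take three groups with features (1,−1), (1,0) and (1,1), holding 1/6, 2/3 and 1/6 of a large pool. The middle group has no duplicates. The outer groups have independent labels with rates 7/8 + 4ε and 7/8 − 4ε, in random order.

A linear classifier that takes both outer groups also takes the middle one. The middle group has gain at most −1/6, and each outer group has gain at most 1/8. For large n, with probability 0.99, the two outer gains differ by more than ε and the larger is at least 1/48. The only ε-optimal linear classifier is then the better outer group alone.

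The algorithm must therefore identify the order. Each label contributes O(ε²) to the Kullback–Leibler divergence between the two orders, so Pinsker's inequality gives Q = Ω(1/ε²).

(3) Let K = ⌊1/(8√ε)⌋, and split [1/4, 3/4] into K intervals of length Δ = 1/(2K) ≥ 4√ε. Take K equal groups with features (1,j), for j = 1,…,K. Group j has independent labels whose rate is one of the two endpoints of interval j, chosen by a fair coin. The rates are nondecreasing, so the groups with rate above λ form a linear classifier.

With probability 1/2, λ lies in the middle half of some interval j. The sample has Q/K labels from group j on average, which carry divergence O(QΔ²/K) = O(Qε^{3/2}) about its coin. If this is a small enough constant, the output is wrong on at least half of group j with probability at least 0.4. Measured with the rates, it then loses at least Δ²/4 ≥ 4ε.

The output depends on only Q labels. So for large n, with probability 0.99, the realized loss differs from this by less than ε. The algorithm fails with probability more than 1/10. □

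## 6. CONCLUSION

We gave a black-box reduction that comes within ε of the best weighted loss using Õ(d/ε) labels at typical multipliers, with no assumption on the labels. For linear classifiers this is, up to logarithms, the worst-case cost of learning without noise. The output combines two classifiers, and one would not suffice.

The reduction needs an exact black-box, which is NP-hard to implement for linear classifiers in high dimension [Guruswami and Raghavendra 2009]. We have not evaluated it empirically. We also do not know whether the quadratic dependence on 1/φ is needed by black-box algorithms.
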